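# The number of responses needed for generalized correlation screening in additive models

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Ranking consistency of generalized correlation screening rests on the assumption that the population index separates active from inactive predictors. We determine how many responses are needed before any index built from generalized correlations and the response covariance can guarantee this. The model has $q$ responses, $s$ independent active predictors, uncorrelated errors of equal variance, and components with independent Gaussian coefficients. Inactive predictors are arbitrary, subject to a bound on their maximal correlation with the active ones.

For components in an $r$-dimensional space there is a sharp threshold for $q/s$. It equals $\pi/(\pi-2)$ when $r=1$ and grows like $2r^2$. Below it, a typical active predictor shares all its generalized correlations with an inactive predictor that is asymptotically independent of the active set. Above it, an explicit index separates the two groups when the correlation bound is small enough. For components of smoothness $d$, with correlations maximized over all square integrable transformations, the critical number of responses is $s^{1+1/(2d+1)+o(1)}$. All results are at the population level.

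**KEYWORDS** Feature screening; additive model; multivariate response; generalized correlation; ranking consistency; phase transition

**AMS SUBJECT CLASSIFICATIONS** 62G08; 62F07; 60B20

## 1. Introduction

Feature screening shortens a very long list of predictors by ranking them on a marginal index. Fan and Lv [1] used the Pearson correlation. Hall and Miller [2] maximized this correlation over transformations of the predictor, and Fan et al. [3] developed the corresponding theory for additive models. Zhu et al. [4] introduced ranking consistency, which asks that all active predictors precede all inactive ones. For multivariate response, Li et al. [5] projected each predictor on the span of the responses, and He et al. [6] used rank canonical correlation.

Liu, Li and Zhang [7] proposed generalized correlation based projection screening (GCPS) for the additive model with multivariate response. GCPS computes one generalized correlation per response and combines these through the response covariance. Its ranking consistency is proved under their Condition (C11), which postulates a gap between the population indices of active and inactive predictors. Such conditions remain standard; see Xu et al. [8]. Genovese et al. [9] studied when marginal ranking is correct in the univariate linear model, and Verzelen [10] obtained limits on screening caused by sampling noise. These results do not say whether a better combination of generalized correlations would produce the gap automatically.

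In this paper we answer that question for independent active predictors and Gaussian random components, with the inactive predictors chosen in the worst case. The answer depends on the number of responses. We find the exact threshold for finite dimensional components and the exact exponent for smooth components. The lower bounds cover every index that depends only on generalized correlations and the response covariance.

The starting point is that generalized correlations are quadratic measurements of a positive semidefinite matrix, as in phase retrieval. Candès and Li [11] proved that linearly many Gaussian measurements determine a rank one matrix among positive semidefinite matrices. Abbasi et al. [12] reported a constant for exact recovery by trace minimization. Mondelli and Montanari [13] analysed weighted covariance matrices like the one in our first index. Saunderson et al. [14] studied the case of equal measurements, known as ellipsoid fitting, whose threshold is quadratic in the dimension [15–17].

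Screening raises two different questions. One is whether the measurements can be matched by a matrix of vanishing operator norm. The other is which matrices can be produced by a single real predictor. One step of our proof uses the identity perturbation method of ellipsoid fitting (see [18]). The constant $\gamma_r$ below is known from the Grothendieck problem with a rank constraint [19], and also occurs in the analysis of semidefinite relaxations in [20].

Section 2 describes the model, the indices and the theorems. Section 3 gives examples, and Section 4 discusses the scope of the results. The theorems are proved in the supplementary material at the end.

## 2. Screening by generalized correlations

Consider the additive model
$$
y_k=\sum_{j=1}^s m_{kj}(x_j)+\varepsilon_k,\qquad k=1,\dots,q, \tag{1}
$$
with active set $\mathcal M=\{1,\dots,s\}$ and $\Sigma=E\boldsymbol y\boldsymbol y^\top$. We write $x_0$ for a generic inactive predictor. Its dependence on the active ones is measured by the squared maximal correlation
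$$
\rho(x_0)=\sup_{h,g}\operatorname{corr}^2\{h(x_0),g(x_1,\dots,x_s)\}.
$$
Throughout, $|\cdot|$ is the Euclidean norm, $\|\cdot\|$ is the operator norm, and $\operatorname{tr}_+$ is the sum of the positive eigenvalues.

### 2.1. Generalized correlation

Let $f_{kj}=E(y_k\mid x_j)$. As in [7], the generalized correlation is taken in squared, unnormalized form:
$$
\phi_{kj}=Ef_{kj}^2,\qquad \boldsymbol\phi_j=(\phi_{1j},\dots,\phi_{qj})^\top .
$$
The spline version used in [7] replaces $f_{kj}$ by its projection on a spline space. The two versions agree when $f_{kj}$ belongs to that space.

We call an inactive predictor $x_0$ a *twin* of the active predictor $x_j$ if it is uniform on $[0,1]$, is independent of $x_j$, and satisfies $\boldsymbol\phi_0=\boldsymbol\phi_j$.

### 2.2. Screening indices

A *generalized correlation index* is any function $\omega_j=F(\boldsymbol\phi_j,\Sigma)$. No regularity of $F$ is assumed. The class contains the three indices of [7], namely Naive-GCS1, Naive-GCS2 and GCPS:
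$$
|\boldsymbol\phi_j|^2,\qquad \sum_k\phi_{kj}^2/\Sigma_{kk},\qquad \boldsymbol\phi_j^\top\Sigma^{-1}\boldsymbol\phi_j. \tag{2}
$$

Two other members will attain the limits. For the first, put $\Sigma_0=\Sigma-\lambda_{\min}(\Sigma)I$ and
$$
z_{kj}=\sqrt{\phi_{kj}}+\frac1q,\qquad
c_j=\frac{\sum_k z_{kj}}{q-\operatorname{rank}\Sigma_0-q^{3/4}},\qquad
\lambda_{kj}=1-\frac{c_j}{z_{kj}}.
$$
These are used only when the denominator of $c_j$ is positive. With $D_j=\operatorname{diag}(\lambda_{1j},\dots,\lambda_{qj})$, the *dispersion index* is
$$
\omega_j^{D}=\frac{\sum_k\lambda_{kj}\phi_{kj}}{1+\operatorname{tr}_+(\Sigma_0^{1/2}D_j\Sigma_0^{1/2})}. \tag{3}
$$
Apart from the small regularizing terms, its numerator is positive when the variance of $\sqrt{\phi_{kj}}$ across responses exceeds $(\operatorname{rank}\Sigma_0)/q$ times the mean of $\phi_{kj}$.

The second is the *tail index*, defined for constants $t,\tau>0$ by
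$$
\omega_j^{T}=\frac1q\sum_k(\phi_{kj}-t)_+\cdot 1\Big\{\frac1q\sum_k\phi_{kj}\le2\tau\Big\}. \tag{4}
$$

### 2.3. Theoretical properties

We use the following conditions, of which (A3) and (A4) are alternatives.

**(A1)** The active predictors are independent and uniform on $[0,1]$. The error vector is independent of the collection of all predictors, with mean zero and covariance $\sigma^2I$ for a fixed $\sigma>0$.

**(A2)** The components are $m_{kj}=\sum_m\sqrt{v_m}\,b_{kjm}\psi_m$. The $\psi_m$ are bounded, orthonormal and of mean zero on $[0,1]$. The $b_{kjm}$ are independent $N(0,1)$ variables, drawn once and then held fixed.

**(A3)** The sum in (A2) has a fixed number $r$ of terms, and $v_1=\dots=v_r=1$.

**(A4)** For all $m\ge1$, $\psi_m(x)=\sqrt2\cos(\pi mx)$ and $v_m=m^{-2d-1}$, where $d>0$.

Condition (A1) favours marginal screening, because no active effect can be cancelled by another. Condition (A2) describes typical regression functions, in the spirit of the random coefficients in Example 1 of [7]. Under (A4) the components are Hölder smooth of every order below $d$.

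We put $\tau=\sum_m v_m$. "With high probability" refers to the draw of the coefficients as $s\to\infty$. The law of the inactive predictors may depend on the coefficients. A positive result therefore covers all admissible inactive predictors at once for the given regression functions, however many there are.

Let $\xi=(\sqrt{v_m}\psi_m(x_j))_{j,m}$, and let $B$ have rows $\boldsymbol b_k=(b_{kjm})_{j,m}$. Then $\boldsymbol y=B\xi+\boldsymbol\varepsilon$. Define $Q_j=\operatorname{cov}\{E(\xi\mid x_j)\}$. Two facts follow directly.

*Fact 1.* For every predictor, $\phi_{kj}=E\langle\boldsymbol b_k,E(\xi\mid x_j)\rangle^2$, which equals $\boldsymbol b_k^\top Q_j\boldsymbol b_k$ under (A3). For an active predictor, $\phi_{kj}=\sum_m v_mb_{kjm}^2$.

*Fact 2.* For an inactive predictor, $0\preceq Q_0\preceq\rho(x_0)I$, because $\operatorname{cov}(\xi)\preceq I$.

The threshold under (A3) is expressed through
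$$
\gamma_r=\frac{(E\chi_r)^2}{r}=\frac2r\left\{\frac{\Gamma((r+1)/2)}{\Gamma(r/2)}\right\}^2,\qquad \alpha_r=\frac1{1-\gamma_r}.
$$

**Theorem 1.** *Assume (A1)–(A3) and $q/(rs)\to\alpha\in(0,\infty)$.*

*(i) Let $\alpha<\alpha_r$, and fix a degree $\ell$. There is a sequence $\epsilon_s\to0$ such that any given active predictor has, with high probability, a twin with $\rho(x_0)\le\epsilon_s$. For any $J\ge4(\ell+1)rs$, the twin can be chosen so that every $f_{k0}$ is a spline of degree $\ell$ on $J$ equal subintervals.*

*(ii) Let $\alpha>\alpha_r$ and $\epsilon>0$. With high probability,*
$$
\min_{j\in\mathcal M}\omega_j^D\ge1-\frac{\alpha_r}{\alpha}-\epsilon,
\qquad
\omega_0^D\le\rho(x_0)\ \text{ for every inactive }x_0 .
$$

The proof is in Sections S1–S3. Above $\alpha_r$, the gap required by Condition (C11) of [7] holds for the index (3) whenever all inactive predictors satisfy $\rho(x_0)\le\rho<1-\alpha_r/\alpha$. Below $\alpha_r$, no generalized correlation index guarantees a gap for any $\rho>0$. By symmetry, all but a vanishing fraction of the active predictors then have twins.

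If the $\psi_m$ are polynomials of degree at most $\ell$, both parts also hold for the spline version on these $J$ subintervals. Indeed, projection leaves the active predictors and the twin unchanged, and it preserves the bound in Fact 2.

**Theorem 2.** *Assume (A1), (A2), (A4) and $\log q/\log s\to\beta\in(0,\infty)$. Put*
$$
\beta^*=1+\frac1{2d+1}.
$$

*(i) If $\beta<\beta^*$, there is $\epsilon>0$ such that any given active predictor has, with high probability, a twin with $\rho(x_0)\le s^{-\epsilon}$. No smoothness of $f_{k0}$ is asserted.*

*(ii) If $\beta>\beta^*$ and $0<\rho<1$, there are $t,\delta>0$, depending only on $d$ and $\rho$, such that with high probability*
$$
\min_{j\in\mathcal M}\omega_j^T-\sup_{x_0:\,\rho(x_0)\le\rho}\omega_0^T\ge\delta .
$$

The proof is in Sections S4 and S5. At $\beta^*$ the tolerable dependence jumps from none to any level below one.

Twins also defeat rules that look at all the generalized correlations together. Take the $p-s$ inactive predictors to be conditionally independent copies of a twin of $x_j$, and label these copies and $x_j$ at random. Neither $(\phi_{kl})$ nor $\Sigma$ depends on the labelling. A rule that uses only these quantities and retains $\nu$ predictors therefore keeps $x_j$ with probability at most $\nu/(p-s+1)$.

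## 3. Examples

**Example 1 (size of the threshold).** Under (A3), the critical number of responses per active predictor is $r\alpha_r$.

| $r$ | 1 | 2 | 3 | $r\to\infty$ |
|---|---|---|---|---|
| $r\alpha_r$ | $\frac{\pi}{\pi-2}\approx2.75$ | $\frac{8}{4-\pi}\approx9.32$ | $\frac{9\pi}{3\pi-8}\approx19.8$ | $\sim2r^2$ |

The case $r=1$ includes the linear model. Under (A4), the critical orders for $d=1$ and $d=2$ are $s^{4/3}$ and $s^{6/5}$.

**Example 2 (the indices (2) fail above the threshold too).** Assume (A1)–(A3), put $N=rs$, and let $q/N\to\alpha>1$. For a constant $L$, Lemma 2 below gives an inactive predictor with $Q_0=(L/N)I$ and $\rho(x_0)\to0$. Its law does not depend on $B$. Uniformly in $k$ and in $j\in\mathcal M$,
$$
\phi_{k0}=L+o_P(1),\qquad \Sigma_{kk}/N=1+o_P(1),\qquad |\boldsymbol\phi_j|^2/q=r(r+2)+o_P(1).
$$
Let $\Pi$ project on the orthogonal complement of the range of $B$. Then $\Pi\preceq\sigma^2\Sigma^{-1}\preceq I$, and rotation invariance gives $|\Pi\mathbf 1|^2/q\to1-1/\alpha$. Choose $L$ with $L^2(1-1/\alpha)>r(r+2)$. With high probability, each index in (2) ranks $x_0$ above every active predictor.

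**Example 3 (the loss comes from treating responses one at a time).** The joint index
$$
\omega_j^J=\max_{a\ne0}\frac{\operatorname{var}\{E(a^\top\boldsymbol y\mid x_j)\}}{\operatorname{var}(a^\top\boldsymbol y)}
$$
lies outside our class, and it satisfies $\omega_0^J\le\rho(x_0)$. Let $q/s\to\kappa\in(0,\infty)$ under (A1), (A2) and either (A3) or (A4).

For active $j$, take $a$ to be the unit vector along $(b_{kj1})_k$. The term $\psi_1(x_j)$ contributes $q+o_P(q)$ to the variance of $a^\top\boldsymbol y$. All other terms contribute $\tau s+o_P(s)$. Both estimates are uniform in $j$ by chi-square concentration, so
$$
\min_{j\in\mathcal M}\omega_j^J\ge\frac{\kappa}{\kappa+\tau}-o_P(1).
$$
Thus any positive ratio $q/s$ gives separation for small $\rho$. Under (A4), generalized correlation indices need polynomially more responses.

## 4. Conclusion and discussion

Under (A1) and (A2), the separation assumed in the theory of GCPS can be guaranteed by a different combination of the same quantities, but only with enough responses. The boundary is $q\sim r\alpha_rs$ under (A3) and $q=s^{\beta^*+o(1)}$ under (A4).

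The results concern population indices, and we give no finite sample rates. For a fixed $\rho>0$, Theorem 1 locates the critical value of $\alpha$ only within $[\alpha_r,\alpha_r/(1-\rho)]$. The twin in Theorem 2 is rough, so a small spline space may have a different threshold under (A4). Iterative procedures use the joint law of the predictors and are not subject to these lower bounds.

## Supplementary material

We use standard Gaussian concentration and singular value bounds, symmetrization and contraction [23,26]. We also use the following published results.

**(T1)** (Marčenko–Pastur equation [21].) Let $h_1,\dots,h_q$ be independent $N(0,I_N)$ vectors with $q/N\to\alpha$. Let real weights take finitely many values $\mu_l$ with limiting frequencies $\pi_l$. The spectral distribution of the weighted sum of the matrices $h_kh_k^\top/N$ converges. On the upper half plane, the Stieltjes transform $m(z)$ of the limit satisfies
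$$
z=-\frac1m+\alpha\sum_l\frac{\pi_l\mu_l}{1+\mu_lm}.
$$

**(T2)** (Gordon [22].) Let $T$ be a closed subset of the unit sphere, and let $w=E\sup_{u\in T}\langle g,u\rangle$ for standard Gaussian $g$. A uniformly random subspace of codimension $m$ meets $T$ with probability at most $\exp\{-(\sqrt{m-1}-w)_+^2/2\}$.

**(T3)** ([23], Section 9.1.) Let $T$ lie in the unit ball, let the $g_k$ be independent standard Gaussian vectors, and let $w=E\sup_T|\langle g_1,u\rangle|$. Then
$$
E\sup_{u\in T}\Big|\sum_{k\le q}(\langle g_k,u\rangle^2-|u|^2)\Big|\le C(w\sqrt q+w^2).
$$
The bound is dimension free, so it extends to separable Gaussian processes.

**(T4)** ([24], Chapter 6.) For independent standard Gaussian $g_m$, $E\|\sum_{m\le R}a_mg_m\cos(\pi m\,\cdot)\|_\infty\le C|a|\sqrt{\log(R+1)}$.

**(T5)** ([25], Chapter 10.) The maximal correlation of two jointly Gaussian vectors is their largest canonical correlation.

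**(T6)** (Maurey–Pisier inequality; [26], Chapter 1.) A smooth function $f$ of a standard Gaussian vector satisfies $E|f-Ef|^4\le CE|\nabla f|^4$.

### S1. A matrix of small norm with prescribed measurements

**Lemma 1.** *Let $G$ be a $q\times N$ standard Gaussian matrix with rows $g_k$, where $q/N\to\alpha\in(0,\alpha_r)$. Let $\phi_1,\dots,\phi_q$ be independent $\chi_r^2$ variables, independent of $G$. With high probability there is $Q\succeq0$ with*
$$
g_k^\top Qg_k=\phi_k\quad(k\le q),\qquad \operatorname{tr}Q\le C,\qquad \|Q\|\le C\frac{\log q}{q}.
$$

*Proof.* We fit the extreme $\phi_k$ exactly, fit the others approximately, and then remove the error.

**Step 1: extreme values.** Let $\eta>0$ be a small constant, and put
$$
S=\{k:\phi_k\notin[\eta,1/\eta]\},\qquad \kappa=E(\phi_1;\ \phi_1\notin[\eta,1/\eta]).
$$
As $\eta\to0$ we have $\kappa=o(\eta)$, and the limiting proportion of indices in $S$ tends to zero. For small $\eta$, the right inverse $G_S^+$ of the submatrix with rows in $S$ therefore satisfies $\|G_S^+\|^2\le4/N$ with high probability. Set
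$$
Q^{(1)}=G_S^+\operatorname{diag}(\phi_k)_{k\in S}\,G_S^{+\top}.
$$
This matrix fits every $k\in S$. With high probability, $\operatorname{tr}Q^{(1)}\le5\alpha\kappa$ and $\|Q^{(1)}\|\le C\log q/q$.

Condition on $(\phi_k)$ and $G_S$. The remaining rows are still standard Gaussian, so the chi-square tail bound gives, with high probability,
$$
\max_{k\notin S}g_k^\top Q^{(1)}g_k\le2\operatorname{tr}Q^{(1)}+6\|Q^{(1)}\|\log q\le11\alpha\kappa. \tag{S1}
$$

For $k\notin S$, let $h_k$ be the projection of $g_k$ on $\ker G_S$. These are $q'=q-|S|$ independent standard Gaussian vectors in dimension $N'=N-|S|$. Here $q'/N'\to\alpha'$, and $\alpha'\to\alpha$ as $\eta\to0$. All matrices below act on $\ker G_S$, so they do not disturb the fit on $S$.

**Step 2: an approximate fit.** Divide $[\eta,1/\eta]$ into finitely many intervals of length at most $\eta^2$. Let $l(k)$ label the interval containing $\phi_k$. Let $a_l>0$ be the left endpoint of interval $l$ minus $\eta/2$, and let $\pi_l>0$ be its limiting frequency among $k\notin S$. The assumption $\alpha<\alpha_r$ means $\gamma_r>1-1/\alpha$. Hence, for small $\eta$,
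$$
\Big(\sum_l\pi_l\sqrt{a_l}\Big)^2>\Big(1-\frac1{\alpha'}\Big)\sum_l\pi_la_l. \tag{S2}
$$

For a vector $\lambda=(\lambda_l)$ define
$$
A(\lambda)=\frac1{N'}\sum_{k\notin S}\lambda_{l(k)}h_kh_k^\top,\qquad
\Psi(\lambda)=\lim\frac1{N'}E\operatorname{tr}_+A(\lambda).
$$
The limit exists by (T1) and the bounded moments of $\|A(\lambda)\|$. It is uniform on the unit sphere, because the functions have bounded Lipschitz constants. We claim that
$$
\lambda\ne0\ \text{ and }\ \Psi(\lambda)=0\quad\Longrightarrow\quad\sum_l\pi_l\lambda_la_l<0. \tag{S3}
$$

Put $\mu=-\lambda$. The claim is clear if all $\mu_l\ge0$, so suppose some $\mu_l<0$. Since $\Psi(\lambda)=0$, the limiting spectrum of $A(\mu)$ lies in $[0,\infty)$. Its Stieltjes transform $m(z)$ is thus positive and increasing on $(-\infty,0)$, with $m(-\infty)=0$.

The equation in (T1) extends to this half line by continuity, and it prevents any $1+\mu_lm(z)$ from vanishing. All these quantities are therefore positive. As some $\mu_l<0$, the limit $m_0=m(0-)$ is finite. Multiplying the equation by $m$ and letting $z\uparrow0$ gives
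$$
\sum_l\frac{\pi_l}{1+\mu_lm_0}=1-\frac1{\alpha'},
$$
with positive denominators. By the Cauchy–Schwarz inequality,
$$
\Big(\sum_l\pi_l\sqrt{a_l}\Big)^2\le\Big(1-\frac1{\alpha'}\Big)\sum_l\pi_la_l(1+\mu_lm_0).
$$
Comparison with (S2) gives $\sum_l\pi_l\mu_la_l>0$, which proves (S3).

By (S3) and compactness, there is $K$ such that $K\Psi(\lambda)-\alpha'\sum_l\pi_l\lambda_la_l$ has a positive minimum on the unit sphere. Since $\log(1+e^x)\ge x_+$, the function
$$
\Phi(\lambda)=\frac K{N'}E\operatorname{tr}\log(I+e^{A(\lambda)})-\frac1{N'}\sum_{k\notin S}\lambda_{l(k)}a_{l(k)}
$$
satisfies $\Phi(\lambda)\ge c|\lambda|$ for some $c>0$ and all large $q$. Also $\Phi(0)=K\log2$. So $\Phi$ has a minimizer $\lambda^*$ of bounded norm, which does not depend on the $h_k$. Put
$$
Q^{(2)}=\frac K{N'}\big(I+e^{-A(\lambda^*)}\big)^{-1},\qquad\text{so that}\quad 0\preceq Q^{(2)}\preceq\frac K{N'}I .
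$$
The equation $\nabla\Phi(\lambda^*)=0$, with exchangeability within each interval, gives $E\,h_k^\top Q^{(2)}h_k=a_{l(k)}$ for every $k\notin S$.

Let $H$ have rows $h_k$. The logistic function is Lipschitz on symmetric matrices in the Frobenius norm. Hence the gradient of $h_k^\top Q^{(2)}h_k$ with respect to $H$ has norm at most $Cq^{-1}(\|H\|+\|H\|^3/q)$. By (T6), its fourth central moment is $O(q^{-2})$. A union bound gives
$$
\max_{k\notin S}|h_k^\top Q^{(2)}h_k-a_{l(k)}|=o_P(1). \tag{S4}
$$

**Step 3: exact correction.** For $i,k\notin S$, put $u_k=h_k/|h_k|$ and $T_{ik}=\langle u_i,u_k\rangle^2$. Write
$$
T=(1-1/N')I+\mathbf 1\mathbf 1^\top/N'+\Delta,
$$
where $\Delta$ has zero diagonal. For distinct $i,j,k$,
$$
E(\Delta_{ij}\Delta_{jk}\mid u_i,u_k)=\frac{2\Delta_{ik}}{N'(N'+2)}.
$$
In the expansion of $E\operatorname{tr}\Delta^4$, each term with four distinct indices is therefore $O(q^{-6})$. The other $O(q^3)$ terms are each $O(q^{-4})$. Thus $\|\Delta\|=o_P(1)$, and $T\succeq I/2$ with high probability.

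Given $u_k$, the variables $T_{ik}^2$ with $i\ne k$ are independent, with mean at most $3/N'^2$ and fourth moment $O(q^{-8})$. A fourth moment bound and a union bound give $\max_k\sum_{i\ne k}T_{ik}^2\le4q'/N'^2$ with high probability.

On these events, for every vector $\tilde e$, the solution of $T\nu=\tilde e$ satisfies
$$
|\nu|\le2\sqrt{q'}\,\|\tilde e\|_\infty,\qquad
|\nu_k|\le|\tilde e_k|+\frac{2\sqrt{q'}}{N'}|\nu|\le\Big(1+\frac{4q'}{N'}\Big)\|\tilde e\|_\infty .
$$
Given any vector $e$, take $\tilde e_k=e_k/|h_k|^2$ and $R=\sum_k\nu_ku_ku_k^\top$. With high probability $|h_k|^2/N'\to1$ uniformly and $\|\sum_k u_ku_k^\top\|$ is bounded. We obtain
$$
h_k^\top Rh_k=e_k\quad(k\notin S),\qquad\|R\|\le C_\alpha\|e\|_\infty/N',
$$
where $C_\alpha$ does not depend on the small constant $\eta$.

Apply this to
$$
e_k=\phi_k-g_k^\top Q^{(1)}g_k-h_k^\top Q^{(2)}h_k-\frac{\eta}{2N'}|h_k|^2 .
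$$
By (S1) and (S4), $\|e\|_\infty\le\eta^2+11\alpha\kappa+o_P(1)$. Fix $\eta$ so small that $C_\alpha(\eta^2+11\alpha\kappa)<\eta/2$. Then $Q^{(3)}=\eta I/(2N')+R$ satisfies $0\preceq Q^{(3)}\preceq\eta I/N'$ with high probability. The matrix $Q=Q^{(1)}+Q^{(2)}+Q^{(3)}$ has all the stated properties. ∎

### S2. Construction of the predictor and proof of Theorem 1(i)

**Lemma 2.** *Assume (A1)–(A3), put $N=rs$, and fix $C_0$ and $\ell$. There is $\epsilon_s\to0$ such that the following holds for large $s$. Let $J\ge4(\ell+1)N$, and let $Q\succeq0$ satisfy $\operatorname{tr}Q\le C_0$ and $\|Q\|\le C_0\log s/s$. Then there is a uniform predictor $x_0$ with $Q_0=Q$ and $\rho(x_0)\le\epsilon_s$, for which $E(\xi\mid x_0)$ is a spline of degree $\ell$ on $J$ equal subintervals.*

*Proof.* All estimates below are uniform in $Q$ and $J$. Let $M$ be a power of two in $[N,2N)$. Averages over $c$ run over $1,\dots,2M$.

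Let each $\theta_c$ be a sum of $\lfloor J/(2M(\ell+1))\rfloor$ translates of the B-spline of degree $\ell$, with all supports nonoverlapping. Then $0\le\theta_c\le1$. The integrals $a=\int\theta_c\le1/(2M)$ and $\int\theta_c^2=\vartheta/(2M)$ do not depend on $c$, and $\vartheta$ is bounded below in terms of $\ell$.

Write $\tilde Q=16Q/\vartheta=\sum_i\mu_ie_ie_i^\top$ in spectral form. For a Hadamard matrix $(H_{ci})$ of order $M$ and signs $\varsigma_i$, put
$$
u_c=\sum_i\varsigma_iH_{ci}\sqrt{\mu_i}\,e_i,\qquad u_{c+M}=-u_c\qquad(c\le M).
$$
The $u_c$ have average zero, average outer product $\tilde Q$, and bounded norm. By Hoeffding's inequality, the signs can be chosen so that $\max_c\|u_c\|_\infty\le C\log s/\sqrt s$.

Let $u_{cj},\xi_j\in\mathbb R^r$ be the blocks belonging to $x_j$, and form the Riesz products
$$
f_c=\prod_{j=1}^s(1+\langle u_{cj},\xi_j\rangle).
$$
For large $s$ they are nonnegative. By independence, $Ef_c=1$, $E\xi f_c=u_c$ and $Ef_c^4\le\prod_j(1+11|u_{cj}|^2)\le C$. Moreover,
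$$
Ef_cf_{c'}=\prod_j(1+\langle u_{cj},u_{c'j}\rangle)=\exp\{\langle u_c,u_{c'}\rangle+o(1)\}.
$$
The average of $\langle u_c,u_{c'}\rangle^2$ is $\operatorname{tr}\tilde Q^2=o(1)$. Therefore
$$
\operatorname{ave}_{c,c'}\operatorname{cov}^2(f_c,f_{c'})\to0. \tag{S5}
$$
In particular, the event $\Omega=\{\operatorname{ave}_cf_c>2\}$ has probability $o(1)$. It follows that $\max_c\|(f_c-1)1_\Omega\|_2\to0$.

Let $U$ lie in the span of $1$ and the coordinates of $\xi$. Independence and boundedness give $\|U\|_4\le C\|U\|_2$, and hence $\|U\|_2\le C\|U\|_1$. The functional $U\mapsto E\{U(f_c-1)1_\Omega\}$ thus has norm $o(1)$ with respect to $L^1$. By the Hahn–Banach theorem, it is represented by a function $R_c$ of the active predictors with $\|R_c\|_\infty=o(1)$.

Put $F_c=(f_c-1)(1-1_\Omega)+R_c$. For large $s$,
$$
EF_c=0,\qquad E\xi F_c=u_c,\qquad F_c\ge-2,\qquad\operatorname{ave}_cF_c\le2,
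$$
and $\max_c\|F_c-(f_c-1)\|_2\to0$.

Given the active predictors, draw $x_0$ from
$$
p(x)=1+\frac14\sum_c\{\theta_c(x)-a\}F_c,\qquad0\le x\le1 .
$$
This is a density, since it integrates to one, $\sum_c\theta_cF_c\ge-2$ and $a\sum_cF_c\le2$. Since $EF_c=0$, the predictor $x_0$ is uniform. Since $\sum_cu_c=0$,
$$
E(\xi\mid x_0=x)=\frac14\sum_c\theta_c(x)u_c .
$$
This is a spline with covariance $\vartheta\tilde Q/16=Q$.

Finally, let $\int h=0$ and $\int h^2=1$. Then $E\{h(x_0)\mid x_1,\dots,x_s\}=\frac14\sum_c(\int h\theta_c)F_c$, and $\sum_c(\int h\theta_c)^2\le1/(2M)$. Consequently
$$
\rho(x_0)\le\frac1{16}\big\{\operatorname{ave}_{c,c'}(EF_cF_{c'})^2\big\}^{1/2},
$$
which tends to zero by (S5). ∎

*Proof of Theorem 1(i).* The variables $\phi_{kj}$, $k\le q$, are independent $\chi_r^2$. They are independent of the $q\times r(s-1)$ coefficient matrix of the other active predictors. Apply Lemma 1 to that matrix, and then Lemma 2 to those $s-1$ predictors. The resulting $x_0$, jointly with those predictors, is independent of $x_j$. Fact 1 gives $\boldsymbol\phi_0=\boldsymbol\phi_j$. ∎

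### S3. Proof of Theorem 1(ii)

Put $N=rs$. For large $s$ we have $q>N$, so $\Sigma_0=BB^\top$ has rank $N$. The matrices $\Sigma_0^{1/2}D_j\Sigma_0^{1/2}$ and $B^\top D_jB$ have the same nonzero eigenvalues. For an inactive predictor, Facts 1 and 2 give
$$
\sum_k\lambda_{k0}\phi_{k0}=\operatorname{tr}(B^\top D_0B\,Q_0)\le\rho(x_0)\operatorname{tr}_+(B^\top D_0B).
$$
Hence $\omega_0^D\le\rho(x_0)$.

Now fix $j\in\mathcal M$ and drop it from the notation. Write $\boldsymbol b_k=(a_k,g_k)$, where $a_k\in\mathbb R^r$ belongs to $x_j$, so that $\phi_k=|a_k|^2$. Partition $\Lambda=B^\top DB/q$ accordingly. Put $\delta=1/\alpha$ and $\gamma=\gamma_r$, so that $\delta<1-\gamma$. Define
$$
\theta=\frac{1-\gamma-\delta}{1-\delta},\qquad
\kappa^2=\delta\Big\{1-\gamma+\frac{\gamma\delta^2}{(1-\delta)^2}\Big\}.
$$

Apply Bernstein's inequality to the averages of $|a_k|$ and of $a_ka_k^\top/z_k^i$ for $i=0,1,2$. It gives
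$$
c\to\frac{\sqrt{r\gamma}}{1-\delta},\qquad
\Lambda_{11}\to\theta I_r,\qquad
\frac1q\sum_k\lambda_k^2a_ka_k^\top\to\frac{\kappa^2}{\delta}I_r .
$$
Given the $a_k$, the $N-r$ columns of $\Lambda_{12}$ are independent Gaussian vectors with covariance $q^{-2}\sum_k\lambda_k^2a_ka_k^\top$. Hence $\Lambda_{12}\Lambda_{21}\to\kappa^2I_r$. Any fixed deviation from these limits has exponentially small probability, so the limits are uniform in $j$.

Next consider $T=\{u\in\mathbb R^q:|u|=1,\ \sum_k(c/z_k)u_k^2\le1\}$. By the Cauchy–Schwarz inequality, its Gaussian width is at most
$$
\Big(\sum_kz_k/c\Big)^{1/2}=(q-N-q^{3/4})^{1/2}.
$$
The range of the matrix with rows $g_k$ is a uniform subspace of codimension $q-N+r$, independent of $T$. By (T2), it misses $T$ except with probability $e^{-\sqrt q/8}$. When it misses $T$, we have $\Lambda_{22}\preceq0$. This therefore holds for all $j$ with high probability.

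It follows that $\Lambda$ has at most $r$ positive eigenvalues. Each is at most the positive root of $x(x-\theta)=\kappa^2$, plus $o_P(1)$. This root is at most $L=(1-\gamma)/(1-\delta)$, because
$$
L(L-\theta)-\kappa^2=\frac{\delta^2\{2(1-\gamma)-\delta\}}{(1-\delta)^2}>0 .
$$
The numerator of (3) is $q\operatorname{tr}\Lambda_{11}$. Thus, uniformly in $j\in\mathcal M$,
$$
\omega_j^D\ge\frac{\theta}{L}-o_P(1)=1-\frac{\alpha_r}{\alpha}-o_P(1). \qquad ∎
$$

### S4. Proof of Theorem 2(i)

Choose $a$ with $\max(0,\beta-1)<a<1/(2d+1)$, and put
$$
4\epsilon=1-a(2d+1),\qquad R=\lceil s^a\rceil,\qquad N=(s-1)R,\qquad c=s^{-\epsilon}/\sqrt R .
$$
Fix $j\in\mathcal M$. Let $G$ be the $q\times N$ matrix of coefficients $b_{klm}$ with $l\ne j$ and $m\le R$. Let $V$ be the diagonal matrix of the corresponding $v_m$, and let $W=GV^{1/2}$ have rows $w_k$.

We have $q=o(N)$ and $q\le s^2$ for large $s$. Hence, with high probability,
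$$
\|G^+\|^2\le2/N,\qquad\max_k|w_k|\le s,\qquad s^{-5}\le\phi_{kj}\le\log^2s\quad(k\le q).
$$
The lower bound on $\phi_{kj}$ uses $\phi_{kj}\ge b_{kj1}^2$. Fix coefficients with these properties.

We first generate the active predictors from a latent Gaussian vector. Let $Z=(Z_l)_{l\ne j}\sim N(0,I_N)$, put $\boldsymbol\psi=(\psi_1,\dots,\psi_R)$, and define
$$
\tilde Z_l=Z_l\,1\{\|c\langle Z_l,\boldsymbol\psi\rangle\|_\infty\le1\}.
$$
By (T4) and Gaussian concentration, $P(\tilde Z_l\ne Z_l)\le\exp(-s^{2\epsilon}/5)$ for large $s$. So $E|Z-\tilde Z|^2$ decays faster than any power of $s$.

Given $Z$, draw the $x_l$, $l\ne j$, independently with densities $1+c\langle\tilde Z_l,\boldsymbol\psi\rangle$. Draw $x_j$ uniformly and independently of everything else. By symmetry $E\tilde Z_l=0$, so the active predictors are independent and uniform, as (A1) requires. Orthonormality gives $E(\boldsymbol y\mid Z)=cW\tilde Z$.

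For $\boldsymbol t\in[0,2\log^2s]^q$, put
$$
K_{\boldsymbol t}=c^{-2}V^{-1/2}G^+\operatorname{diag}(\boldsymbol t)\,G^{+\top}V^{-1/2}.
$$
Then $c^2WK_{\boldsymbol t}W^\top=\operatorname{diag}(\boldsymbol t)$. For large $s$,
$$
\|K_{\boldsymbol t}\|\le\frac{4R^{2d+1}\log^2s}{c^2N}\le s^{-\epsilon}.
$$

With an independent $Z'\sim N(0,I_N)$, let $\zeta=K_{\boldsymbol t}^{1/2}Z+(I-K_{\boldsymbol t})^{1/2}Z'$. Let $x_0$ be the image of $\zeta$ under a measure isomorphism from $N(0,I_N)$ to the uniform law. Then $x_0$ is independent of $x_j$. It is also conditionally independent of the active predictors given $Z$, so (T5) gives $\rho(x_0)\le\|K_{\boldsymbol t}\|\le s^{-\epsilon}$.

The generalized correlations of $x_0$ are
$$
\phi_{k0}(\boldsymbol t)=E\{E(cw_k^\top\tilde Z\mid\zeta)\}^2 .
$$
With $Z$ in place of $\tilde Z$, this would equal $c^2w_k^\top K_{\boldsymbol t}w_k=t_k$. Conditional expectation is a contraction in $L^2$, so $\|\boldsymbol\phi_0(\boldsymbol t)-\boldsymbol t\|_\infty\le s^{-5}$ for large $s$, uniformly in $\boldsymbol t$.

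The map $\boldsymbol t\mapsto\boldsymbol\phi_0(\boldsymbol t)$ is continuous. Indeed, $\phi_{k0}(\boldsymbol t)=E\{U(Z)U(Z'')\}$, where $U(Z)=cw_k^\top\tilde Z$ is bounded and $Z''$ is a conditionally independent copy of $Z$ given $\zeta$. The pair $(Z,Z'')$ is a nondegenerate Gaussian vector with cross-covariance $K_{\boldsymbol t}$, and its density depends continuously on $\boldsymbol t$ in $L^1$.

The continuous map $\boldsymbol t\mapsto\boldsymbol\phi_j+\boldsymbol t-\boldsymbol\phi_0(\boldsymbol t)$ therefore sends the cube $\{\|\boldsymbol t-\boldsymbol\phi_j\|_\infty\le s^{-5}\}$ into itself. By Brouwer's theorem it has a fixed point, at which $\boldsymbol\phi_0=\boldsymbol\phi_j$. ∎

### S5. Proof of Theorem 2(ii)

Let $\mathcal U$ be the set of sequences $u=(\sqrt{v_m}\int\psi_m\,d\mu_l)_{l,m}$, where $\mu_1,\dots,\mu_s$ are probability measures on $[0,1]$. This set is convex and contains zero. The components are almost surely continuous, so
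$$
\langle\boldsymbol b_k,u\rangle=\sum_l\int m_{kl}\,d\mu_l
$$
is a separable Gaussian process on $\mathcal U$.

For every predictor, active or inactive, $E(\xi\mid x_j)$ takes values in $\mathcal U$. If $\nu$ is its law, then
$$
\phi_{kj}=\phi_k(\nu):=\int\langle\boldsymbol b_k,u\rangle^2\,d\nu,\qquad\operatorname{tr}Q_j=\int|u|^2\,d\nu .
$$
We prove laws of large numbers over $k$ that are uniform in $\nu$. In the rest of the proof, $E$ refers to the coefficients.

Let $\mathcal U_1=\{u\in\mathcal U:|u|\le1\}$. Split the frequencies at $R=\lceil s^{1/(2d+1)}\rceil$. Use $|u|\le1$ for the low frequencies, and apply (T4) to dyadic blocks of the high ones. This gives
$$
w:=E\sup_{\mathcal U_1}|\langle\boldsymbol b_1,u\rangle|
\le\sqrt{sR}+sE\Big\|\sum_{m>R}\sqrt{v_m}\,b_{11m}\psi_m\Big\|_\infty
\le\sqrt{sR}+CsR^{-d}\sqrt{\log R}.
$$
Thus $w^2\le Cs^{\beta^*}\log s=o(q)$.

For $u\in\mathcal U$, convexity gives $u/\sqrt{1+|u|^2}\in\mathcal U_1$. By (T3), uniformly over all predictors,
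$$
\Big|\frac1q\sum_k\phi_{kj}-\operatorname{tr}Q_j\Big|\le o_P(1)\,(1+\operatorname{tr}Q_j). \tag{S6}
$$

Let $\varsigma_k$ be independent random signs. Applying (T3) separately to the indices with each sign gives
$$
E\sup_{\mathcal U_1}\Big|\frac1q\sum_k\varsigma_k\langle\boldsymbol b_k,u\rangle^2\Big|\le C\Big(\frac{w+1}{\sqrt q}+\frac{w^2}q\Big)\to0 .
$$
Let $\mathcal N$ be the class of laws $\nu$ on $\mathcal U$ with $\int|u|^2d\nu\le3\tau$. Rescaling and integrating as before gives $E\sup_{\mathcal N}|q^{-1}\sum_k\varsigma_k\phi_k(\nu)|\to0$. The function $x\mapsto(x-t)_+$ is a contraction that vanishes at zero. Symmetrization and contraction therefore yield, for each fixed $t>0$,
$$
\sup_{\nu\in\mathcal N}\Big|\frac1q\sum_k(\phi_k(\nu)-t)_+-E(\phi_1(\nu)-t)_+\Big|=o_P(1). \tag{S7}
$$

For fixed $\nu$, the variable $\phi_1(\nu)$ has the law of $\sum_i\lambda_ig_i^2$. Here the $\lambda_i$ are the eigenvalues of $\int u\otimes u\,d\nu$, and the $g_i$ are independent standard Gaussian variables. Fix $\theta\in(1/2,1/(2\rho))$. If $\nu\in\mathcal N$ and $\max_i\lambda_i\le\rho$, then
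$$
Ee^{\theta\phi_1(\nu)}=\prod_i(1-2\theta\lambda_i)^{-1/2}\le\exp\Big(\frac{3\tau\theta}{1-2\theta\rho}\Big).
$$
Hence $E(\phi_1(\nu)-t)_+\le C_1e^{-\theta t}$, where $C_1$ depends only on $d$ and $\rho$. On the other hand, $E(g_1^2-t)_+=e^{-t/2+o(t)}$ as $t\to\infty$. We may thus fix $t$ and $\delta>0$ with
$$
E(g_1^2-t)_+\ge C_1e^{-\theta t}+2\delta .
$$

An active predictor has $\operatorname{tr}Q_j=\tau$ and $\phi_{kj}\ge b_{kj1}^2$. By (S6), with high probability the indicator in (4) equals one for all active predictors. By (S7),
$$
\min_{j\in\mathcal M}\omega_j^T\ge E(g_1^2-t)_+-o_P(1).
$$

Now take an inactive predictor with $\rho(x_0)\le\rho$. If its indicator is zero, then $\omega_0^T=0$. Otherwise (S6) gives $\operatorname{tr}Q_0\le3\tau$, and Fact 2 gives $\|Q_0\|\le\rho$. Then (S7) gives $\omega_0^T\le C_1e^{-\theta t}+o_P(1)$, uniformly in $x_0$. The gap is therefore at least $\delta$ with high probability. ∎
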